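\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\Large\bfseries Evidence Budgets without Return Times:\\
A Short Proof of the Step Budget\\ for Self-Calibrating Monitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online quantile tracker with gain $\eta$ answers a persistent step of
height $\delta$ with $\delta/\eta$ extra alarms, up to an error smaller than
one, and with no error when $\delta/\eta$ is an integer. The count settles in
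expected time $O(\lceil\delta/\eta\rceil)$, under no moment condition on the
noise. Atarmla proved this step budget theorem using Hajek's drift lemma, a
Foster bound and a renewal--reward argument. We prove the whole statement by
expanding one square: the squared baseline threshold, plus a multiple of the
unspent budget, loses at least one unit in expectation at every step until the
count settles. The proof uses only conditional expectation and gives an
explicit constant. A separate, deterministic counting argument yields the
companion results on ramps, saturation and absorbed drifts together, and
extends them to arbitrary stationary noise.
\end{abstract}

\section{Introduction}

A monitor that steers its threshold towards a target alarm rate eventually
treats a persistent fault as normal. Atarmla \cite{atarmla2026} determined
how many alarms the fault causes in the meantime. The central result of that
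paper, the step budget (its Theorem~1), compares two quantile trackers driven
by the same noise, one of which also sees a step of height $\delta$. After a
random time whose mean is at most linear in $\lceil\delta/\eta\rceil$, their
alarm counts differ for ever by $\delta/\eta$, to within less than one alarm.

The difficulty lies in the bound on that time. The trackers draw closer only
when the noise falls between their effective thresholds, which is unlikely
when both are far out in a tail. The proof in \cite{atarmla2026}, the only
earlier one we know, fixes a compact set, bounds the first approach to it by
Foster's inequality, and controls later returns by Hajek's lemma
\cite{hajek1982}. It then transfers recurrence from one tracker to the pair
and applies renewal--reward to each reduction of the gap.

None of these steps is needed. In the tails the square of the threshold
decreases on average, and near the centre the gap does. A weighted sum of the
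two therefore decreases everywhere, and this bounds the time directly.

This note makes two contributions.

\begin{enumerate}[leftmargin=1.6em, itemsep=0.15em]
\item \textbf{The step budget from one inequality.} We prove Theorem~1 of
\cite{atarmla2026} at full strength, including lattice exactness and the
linear bound on the expected time, with an explicit constant
(Theorem~\ref{thm:budget}). The proof invokes no lemma and no result about
Markov chains.
\item \textbf{Ramps, saturation and absorption from one count.} A
deterministic bound on the number of alarms (Lemma~\ref{lem:count}) gives the
ramp rate, the saturated regime and the absorption of slow drifts
(Theorem~\ref{thm:ramp}, Proposition~\ref{prop:sat},
Corollary~\ref{cor:absorb}). The rates require neither independence nor a
density.
\end{enumerate}

Notation is in Section~\ref{sec:setting}, steps and ramps are treated in
Section~\ref{sec:identities}, and general drifts in
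Section~\ref{sec:absorbed}. Section~\ref{sec:related} credits the ingredients
and Section~\ref{sec:discussion} discusses scope. The appendix supports two
remarks and is not used in any theorem.

\section{Setting}\label{sec:setting}

Fix a gain $\eta>0$ and a level $\alpha\in(0,1)$. On real scores $(s_t)$, the
tracker has alarms $e_t$ and thresholds $q_t$ given by
\begin{equation}\label{eq:tracker}
e_t=\mathbf 1\{s_t>q_t\},\qquad q_{t+1}=q_t+\eta\,(e_t-\alpha).
\end{equation}
Its excess alarm mass is $E_{[t_1,t_2]}=\sum_{t=t_1}^{t_2}(e_t-\alpha)$. The
noise $(\xi_t)$ has marginal distribution function $F$. When the noise has a
full-support density, $F$ is continuous and strictly increasing, and we write
$q_*$ for the solution of $F(q_*)=1-\alpha$.

In the \emph{step experiment}, a baseline tracker reads $s_t=\xi_t$ and a
faulted tracker, marked by the superscript $f$, reads
$s^f_t=\xi_t+\delta\,\mathbf 1\{t\ge t_0\}$, where $\delta>0$. They share the
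threshold $q_{t_0}$ at time $t_0$. We treat it as deterministic; if it was
computed from earlier i.i.d.\ scores, condition on those scores. The
\emph{unspent budget} and the \emph{settling time} are
\[
g_t=\frac{\delta}{\eta}-\sum_{k=t_0}^{t-1}(e^f_k-e_k),
\qquad T^*=\inf\{t\ge t_0:\ g_t<1\}.
\]

\section{Evidence from steps and ramps}\label{sec:identities}

\begin{theorem}[step budget; cf.\ \cite{atarmla2026}, Theorem~1]\label{thm:budget}
In the step experiment, let the noise be i.i.d.\ with full-support density.
There is a finite constant $A$, depending only on $F$, $\eta$ and $\alpha$,
such that
\begin{equation}\label{eq:time}
\mathbb E[T^*-t_0]\;\le\;\Big(\frac{q_{t_0}-q_*}{\eta}\Big)^{2}
+A\,\frac{\delta}{\eta}.
\end{equation}
In particular $T^*<\infty$ almost surely, and
$\mathbb E[T^*-t_0]\le C\lceil\delta/\eta\rceil$ with one constant $C$ for all
$\delta>0$ and all $q_{t_0}$ in a given compact set. On every trajectory and
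for every $T\ge T^*$,
\begin{equation}\label{eq:budget}
\Big|\,E^f_{[t_0,T]}-E_{[t_0,T]}-\frac{\delta}{\eta}\,\Big|<1,
\end{equation}
and the left side is zero if $\delta\in\eta\mathbb Z$.
\end{theorem}

\begin{proof}
Applying $x\mapsto(x-q_*)/\eta$ to scores and thresholds changes no alarm, so
assume $\eta=1$ and $q_*=0$.

\emph{The count.} Subtracting the two recursions gives
$q^f_t-q_t=\delta-g_t$, whence
\begin{equation}\label{eq:alarms}
e_t=\mathbf 1\{\xi_t>q_t\},\qquad e^f_t=\mathbf 1\{\xi_t>q_t-g_t\}.
\end{equation}
Thus $g_{t+1}$ is either $g_t$ or $g_t-\operatorname{sgn}g_t$, where
$\operatorname{sgn}0=0$. Since $g_{t_0}>0$, it follows that $g_t\ge0$ for
$t\le T^*$ and $|g_t|<1$ for $t\ge T^*$. The left side of~\eqref{eq:budget}
is $|g_{T+1}|$, so it is less than one. If $\delta$ is an integer then so is
$g_{T+1}$, which must be zero.

\emph{The time.} Put
\[
r(x)=2x\,\big(F(x)-1+\alpha\big),\qquad m(x)=F(x)-F(x-1),\qquad
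A=\sup_{x\in\mathbb R}\frac{2-r(x)}{m(x)}.
\]
Here $m>0$, and $r(x)\to\infty$ as $|x|\to\infty$ because $0<\alpha<1$. The
ratio is therefore continuous, positive at $0$ and negative outside a compact
set, so $0<A<\infty$.

Write $\mathbb E_t$ for expectation given the noise before time $t$. Squaring
\eqref{eq:tracker}, and using~\eqref{eq:alarms} with $g_t\ge1$, we get on the
event $\{t<T^*\}$
\begin{align*}
\mathbb E_t[q_{t+1}^2-q_t^2]
&=2q_t\big(1-F(q_t)-\alpha\big)+\mathbb E_t[(e_t-\alpha)^2]\;\le\;1-r(q_t),\\
\mathbb E_t[g_{t+1}-g_t]
&=-\big(F(q_t)-F(q_t-g_t)\big)\;\le\;-m(q_t).
\end{align*}
By the choice of $A$, the potential $W_t=q_t^2+A\,g_t$ satisfies
\begin{equation}\label{eq:drift}
\mathbb E_t[W_{t+1}-W_t]\;\le\;1-r(q_t)-A\,m(q_t)\;\le\;-1
\qquad\text{on }\{t<T^*\}.
\end{equation}
This event is determined by the noise before time $t$, and each $W_t$ takes
finitely many values. Multiply~\eqref{eq:drift} by $\mathbf 1\{t<T^*\}$, take
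expectations and sum over $t_0\le t<n$. As $W_{T^*\wedge n}\ge0$,
\[
\mathbb E[(T^*\wedge n)-t_0]\;\le\;W_{t_0}-\mathbb E[W_{T^*\wedge n}]
\;\le\;q_{t_0}^2+A\delta .
\]
Letting $n\to\infty$ gives~\eqref{eq:time}. For $C$, take $A$ plus the maximum
of $q_{t_0}^2$ over the compact set.
\end{proof}

\begin{remark}[size of the bound]\label{rem:size}
In the original units,
\begin{equation}\label{eq:A}
A=\sup_{x\in\mathbb R}
\frac{2-2(x-q_*)\big(F(x)-1+\alpha\big)/\eta}{F(x)-F(x-\eta)} .
\end{equation}
Linear growth in $\delta$ is unavoidable, since
$T^*-t_0\ge\lfloor\delta/\eta\rfloor$ on every path. If the density $\varphi$
is bounded, and is continuous and positive at $q_*$, then
$A\sim2/(\eta\varphi(q_*))$ as $\eta\to0$. This is the true order of the mean
settling time when $\delta=\eta$ and $q_{t_0}=q_*$
(Appendix~\ref{app:deferred}).
\end{remark}

\begin{remark}[atoms]\label{rem:atoms}
The same proof works for every noise law of full support, with or without a
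density (Appendix~\ref{app:deferred}).
\end{remark}

We turn to drifts, where only long-run rates are at stake and counting is
enough. For scores $s_t=\xi_t+\nu_t$, $t\ge1$, set
\[
p_t=q_t-\nu_t,\qquad a_t=\alpha+\frac{\nu_{t+1}-\nu_t}{\eta},\qquad
N_T=\sum_{t=1}^T e_t .
\]
Then $e_t=\mathbf 1\{\xi_t>p_t\}$ and $p_{t+1}=p_t+\eta(e_t-a_t)$, so
\begin{equation}\label{eq:tel}
N_{t-1}=\sum_{k=1}^{t-1}a_k+\frac{p_t-p_1}{\eta}.
\end{equation}

\begin{lemma}[counting alarms]\label{lem:count}
Suppose $a_-\le a_t\le a_+$ for all $t$. For $b>0$ let
$R_T(b)=\#\{t\le T:|\xi_t|>b\}$ and $B=1+(b+|p_1|)/\eta$. For every noise
sequence,
\begin{equation}\label{eq:count}
T\min(a_-,1)-B-R_T(b)\;\le\;N_T\;\le\;T\max(a_+,0)+B+R_T(b).
\end{equation}
If the noise is stationary, in particular if it is i.i.d., then almost surely
\begin{equation}\label{eq:rates}
\min(a_-,1)\;\le\;\liminf_{T\to\infty}\frac{N_T}{T}
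\;\le\;\limsup_{T\to\infty}\frac{N_T}{T}\;\le\;\max(a_+,0).
\end{equation}
\end{lemma}

\begin{proof}
Let $t\le T$ be the last alarm with $|\xi_t|\le b$; if there is none,
$N_T\le R_T(b)$. At that time $p_t<b$, so~\eqref{eq:tel} gives
$N_t\le T\max(a_+,0)+B$. Every later alarm up to $T$ is counted by $R_T(b)$,
which proves the upper bound. Likewise, at the last quiet step $t\le T$ with
$|\xi_t|\le b$ we have $p_t\ge-b$, so $t-N_t\le T\max(1-a_-,0)+B$. Every later
quiet step (every quiet step, if there is no such $t$) is counted by
$R_T(b)$. This bounds $T-N_T$ and proves the lower bound.

For each integer $b$, the average $R_T(b)/T$ converges almost surely to a
limit of mean $\Pr(|\xi_1|>b)$. This is the strong law of large numbers for
i.i.d.\ noise, and Birkhoff's ergodic theorem for stationary noise. The limits
are nonnegative and nonincreasing in $b$, and their means tend to zero, so
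they tend to zero almost surely. Divide~\eqref{eq:count} by $T$, let
$T\to\infty$, and then let $b\to\infty$.
\end{proof}

\begin{theorem}[ramp rate; cf.\ \cite{atarmla2026}, Theorem~2]\label{thm:ramp}
Let $s_t=\xi_t+ct$ with $c\ge0$ and stationary noise. Then
$N_T/T\to\min(\alpha+c/\eta,\,1)$ almost surely. In any stationary regime of
the recentred process, $\Pr(e_t=1)$ equals this limit.
\end{theorem}

\begin{proof}
Use~\eqref{eq:rates} with $a_-=a_+=\alpha+c/\eta$, together with $N_T\le T$.
The bound~\eqref{eq:count} is pathwise, so $p_1$ may be random. In a
stationary regime $\Pr(e_t=1)=\mathbb E[N_T/T]$ for all $T$, and bounded
convergence applies.
\end{proof}

\begin{proposition}[saturation; cf.\ \cite{atarmla2026}, Proposition~2]\label{prop:sat}
The limit in Theorem~\ref{thm:ramp} is $1$ if and only if
$c\ge\eta(1-\alpha)$. Above this boundary $p_t\to-\infty$ linearly. At the
boundary $p_t$ is nonincreasing; for i.i.d.\ noise of full support it tends to
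$-\infty$ almost surely, and the mean waits between its moves diverge.
\end{proposition}

\begin{proof}
The first claim is read off the limit. Above the boundary, \eqref{eq:tel}
gives $p_t/t\to\eta(1-\alpha)-c<0$. At the boundary
$p_{t+1}-p_t=-\eta(1-e_t)$. For i.i.d.\ noise of full support, the time spent
at level $x$ is then geometric with mean $1/F(x)$, which is finite and
diverges as $x\to-\infty$.
\end{proof}

\section{The absorbed class}\label{sec:absorbed}

The blind-set results of \cite{atarmla2026} depend on the tracker through one
fact: a drift of speed at most $\varepsilon\eta$ moves the long-run alarm rate
by at most $\varepsilon$. It is obtained there from Hajek's lemma, for
i.i.d.\ noise and $\varepsilon<\min(\alpha,1-\alpha)$. The counting lemma
needs neither restriction.

\begin{corollary}[absorption; cf.\ \cite{atarmla2026}, Proposition~4]\label{cor:absorb}
Let $s_t=\xi_t+\nu_t$ with stationary noise and
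$|\nu_{t+1}-\nu_t|\le\varepsilon\eta$ for all $t$, where $\varepsilon\ge0$.
Almost surely, all limit points of $N_T/T$ belong to
$[\alpha-\varepsilon,\alpha+\varepsilon]$.
\end{corollary}

\begin{proof}
Take $a_\pm=\alpha\pm\varepsilon$ in~\eqref{eq:rates}.
\end{proof}

\section{Related work}\label{sec:related}

\textbf{Evidence budgets.} The step, ramp, saturation and absorption
statements are due to Atarmla \cite{atarmla2026}. So is the mechanism in the
first half of our proof of Theorem~\ref{thm:budget}, which condenses
Lemma~2(i)--(iii) of that paper. Bounding the chance of a gap reduction by
the mass of an interval of length $\eta$ also comes from there. Our addition
is the potential $W_t$, which replaces Lemma~2(iv) and the recurrence analysis
behind it. The appendix of \cite{atarmla2026} considers one joint potential,
the sum of the two distances to the quantile, and discards it because its
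drift can be positive.

\textbf{Stochastic approximation and drift.} Expanding the squared distance to
the target goes back to Robbins and Monro \cite{robbinsmonro1951}. Summing a
negative drift up to a stopping time is Foster's argument \cite{foster1953},
also called additive drift \cite{lengler2017}; it occupies the last lines of
our proof. Pairing a drift outside a compact set with a chance of success
inside it is the familiar drift-and-minorization idea
\cite{meyntweedie2009}, and~\eqref{eq:drift} expresses both in a single
inequality. For rational levels, Wei, Li, Chen and Wu \cite{wei2025} use
Foster's criterion to prove that the tracker is a positive recurrent periodic
chain, and they derive a Gaussian limit for its stationary law. Our argument
does not use these facts and treats all levels alike.

\textbf{Adaptive conformal inference.} The telescoping identity
behind~\eqref{eq:tel} is that of Gibbs and Cand\`es \cite{gibbs2021}. For
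bounded scores and no drift, \eqref{eq:count} is the coverage bound for the
quantile tracker of Angelopoulos, Cand\`es and Tibshirani
\cite[Proposition~1]{angelopoulos2023pid}. Lemma~\ref{lem:count} extends it by
allowing a drift and charging one alarm for each noise value outside
$[-b,b]$. Looking back to the last time a process was below a level is a
standard device from queueing theory; see, for example, \cite{loynes1962}.

\section{Discussion}\label{sec:discussion}

\textbf{Why the square is enough.} A quadratic potential might seem to demand
a second moment of the noise, and to give a bound quadratic in $\delta$. The
first problem does not arise because the noise enters the update only through
an indicator. The second is avoided by squaring only the \emph{baseline}
threshold, whose path does not depend on $\delta$. The step height enters
$W_t$ through the linear term alone.

\textbf{Limitations.} We do not claim that~\eqref{eq:time} is sharp in the
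starting threshold or in every regime of $\delta$ and $\eta$. Independence is
used for the settling time, although not for the rates. The fluctuation law
and the confusion theorem of \cite{atarmla2026} (its Theorems~3 and~4) do not
rest on the coupling argument, and we leave their proofs as they are.

\appendix
\section{Deferred arguments}\label{app:deferred}

\textbf{Small gain (Remark~\ref{rem:size}).} The numerator in~\eqref{eq:A} is
at most $2$, with equality at $q_*$. It is positive only where
$(x-q_*)(F(x)-F(q_*))<\eta$. Since $F$ is strictly increasing, this set
shrinks to $\{q_*\}$ as $\eta\to0$, and on it the denominator is
$\eta(\varphi(q_*)+o(1))$ uniformly. Hence $\eta A\to2/\varphi(q_*)$. If
$\delta=\eta$, each step before $T^*$ exhausts the budget with conditional
probability at most $\eta\sup\varphi$. For $q_{t_0}=q_*$ this gives
\[
\frac{1}{\eta\sup\varphi}\;\le\;\mathbb E[T^*-t_0]\;\le\;A
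=\frac{2+o(1)}{\eta\,\varphi(q_*)}.
\]

\textbf{Laws without a density (Remark~\ref{rem:atoms}).} Let $q_*$ be any
$(1-\alpha)$-quantile. The proof of Theorem~\ref{thm:budget} does not use the
equality $F(q_*)=1-\alpha$, and it uses continuity only to show $A<\infty$.
In the normalized units, $2-r$ is still bounded on compact sets and negative
outside one. Each interval $(x-1,x]$ contains an interval $(k/2,(k+1)/2)$
with $k\in\mathbb Z$. These have positive mass by full support, and finitely
many of them suffice as $x$ ranges over a compact set. So $m$ is bounded away
from zero on compact sets, and $A<\infty$.

\end{document}
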